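\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}

\title{Unsplit Chunks and the Exact Rate of Equipartition\\ in Random Semantic Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hierarchical organization of a text can be modeled by a random tree, in which $N$ tokens are split recursively and uniformly into $K$ possibly empty chunks, and a chunk that fails to split becomes a leaf. The information content per token of such a tree is known to converge in probability to an entropy rate $h_K$. However, the existing argument only bounds the variance, and leaves open how rare the atypical trees are. Here we answer this question for every fixed $K\ge2$. For fixed $0<\epsilon<h_K$, the information per token misses $h_K$ by at least $\epsilon$ with probability asymptotic to $\Psi_K(\epsilon/h_K)N^{1-K}$, where $\Psi_K$ is an explicit finite sum of powers. The cause is a single large chunk that fails to split. More generally, we obtain the distribution function of the information content with vanishing relative error, uniformly from its smallest possible value up to $h_KN$. Typical fluctuations are Gaussian of order $\sqrt{N\ln N}$ for $K=2$ and Gaussian of order $\sqrt N$ for $3\le K\le26$. For every $K\ge27$ they are of larger order and oscillate in $\ln N$. As a consequence, the success probability of the best fixed-length code at a fixed rate in $(0,h_K)$ decays only as a power of $N$, with an explicit constant.
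\end{abstract}

\section{Introduction}

An entropy rate is an average, and it describes an individual message only if most messages carry nearly the average amount of information. This is the asymptotic equipartition property, on which the use of entropy in data compression rests \cite{cover}. For independent letters from a finite alphabet the property holds in a strong form: the information in a message has Gaussian fluctuations, and atypical messages are exponentially rare. For a source that is organized hierarchically, neither conclusion can be taken for granted, because one decision near the top of the hierarchy affects a large part of the message.

Zhong, Sivan, Can, Katkov and Tsodyks \cite{zhong} proposed such a source as a description of natural language. They segmented texts recursively into coherent chunks and compared the resulting trees with the random tree ensemble of \cite{memory}, whose only parameter is a branching factor $K$. Across several corpora, the entropy rate of the best-fitting ensemble was close to the rate measured with language models. Their main theoretical statement is that the entropy $H(N)$ and the probability $P(T)$ of a random tree on $N$ tokens satisfy
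\begin{equation}\label{eq:aep}
H(N)\sim h_KN,\qquad -\frac1N\ln P(T)\longrightarrow h_K\quad\text{in probability}.
\end{equation}
The derivation appears in a companion paper by Sivan et al.\ \cite{sivan}, which obtains the second statement from a variance bound $O(N^\beta)$ with some $\beta<2$. That bound determines neither the law of the fluctuations nor the probability of an atypical tree.

In this paper we determine both, for every fixed $K\ge 2$. We begin with the correction to the linear growth of the entropy, which sets the scale of the fluctuations when $K$ is large. We then describe the fluctuations of typical trees and state the main result, Theorem~\ref{thm:main}, a single asymptotic formula that covers typical and atypical trees and the crossover between them. Finally, we apply it to compression. Complete proofs are given in the Supplementary Information (SI).

\section{Information content of the random tree ensemble}

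Fix $K\ge2$ and start from a root of size $N$. Nodes of size $0$ or $1$ are leaves. A node of size $n\ge2$ is \emph{active}: it independently chooses one of the
\[
Z(n)=\binom{n+K-1}{K-1}
\]
ways of writing $n$ as an ordered sum of $K$ nonnegative parts, all with equal probability. If one part equals $n$, we say that the node \emph{stalls}, and it becomes a leaf. This has probability
\[
q_n=K/Z(n)\sim K!\,n^{1-K}.
\]
Otherwise the parts are the sizes of its children. As in \cite{zhong,sivan}, the $K$ stalling choices count as different outcomes. The information content of the tree and the entropy of the ensemble are
\begin{equation}
I_N=-\ln P(T)=\sum_{v\text{ active}}\ln Z(n_v),\qquad H(N)=\E I_N,
\end{equation}
where $n_v$ is the size of $v$. The smallest possible value of $I_N$ is $\ln Z(N)$.

The behavior at large $N$ is governed by the equation
\begin{equation}\label{eq:char}
(z+1)(z+2)\cdots(z+K-1)=K!.
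\end{equation}
List its roots as $\lambda_1=1,\lambda_2,\dots,\lambda_{K-1}$ in order of nonincreasing real part, and put
\[
\mu_j=\sum_{k=1}^{K-1}\frac1{\lambda_j+k},\qquad \lambda=\lambda_2=\alpha+\ii\omega\quad(\omega\ge0),
\]
with $\alpha=-\infty$ when $K=2$. Up to a shift of $z$ by one, Eq.~\eqref{eq:char} is the indicial equation of $K$-ary search trees. We use the following known facts \cite{mahmoud,chernhwang,cfhn}: the roots are simple, and
\begin{equation}\label{eq:alpha}
\alpha<0\ \ (K\le13),\qquad 0<\alpha<\tfrac12\ \ (14\le K\le26),\qquad \tfrac12<\alpha<1\ \ (K\ge27).
\end{equation}

\begin{theorem}\label{thm:mean}
For every fixed $K\ge2$ there are constants $h_K>0$, $A_j\in\mathbb C$ and $\epsilon_0>0$ such that
\begin{equation}\label{eq:mean}
H(N)=h_KN+\sum_{j\ge2:\ \Re\lambda_j\ge0}A_jN^{\lambda_j}-\ln N+c_K+O(N^{-\epsilon_0}),
\end{equation}
where $c_2=2h_2-2$ and $c_K=\bigl(\ln (K-1)!-K\sum_{k=1}^{K-1}k^{-1}\bigr)/(K-1)$ for $K\ge3$. Moreover, $A_2\ne0$ for every $K\ge14$.
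\end{theorem}

The term $-\ln N$ and the onset of oscillations at $K=14$ were identified in \cite{sivan}. The part we need is that the amplitude $A_2$ never vanishes, since otherwise the fluctuations at large $K$ could occur on a smaller scale. It also follows that the remainder $O(\ln N)$, stated for large $K$ in the supplement of \cite{zhong}, holds exactly when $K\le13$.

\section{Fluctuations of typical trees}

We now define a random variable $G_N$ that describes $I_N-h_KN$ for typical trees, together with its scale $b_N$.

For $K\ge27$ we need a continuous version of the ensemble. Cut the unit interval at $K-1$ independent uniform points, and repeat independently in each piece. Let $\ell_v$ be the length of the piece indexed by the word $v$ over $\{1,\dots,K\}$. The martingale limit
\begin{equation}\label{eq:W}
W=\lim_{k\to\infty}\sum_{|v|=k}\ell_v^{\lambda}
\end{equation}
exists and has mean one and moments of all orders. It is familiar from search trees and fragmentation \cite{chauvin,janson}. The three regimes are
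\begin{equation}\label{eq:G}
\begin{array}{lll}
K=2: & b_N=\sqrt{N\ln N}, & G_N\text{ has law }\mathcal N(0,\,2h_2^2N\ln N),\\[3pt]
3\le K\le26: & b_N=\sqrt N, & G_N\text{ has law }\mathcal N(0,\,\sigma_K^2N),\\[3pt]
K\ge27: & b_N=N^\alpha, & G_N=2\Re\bigl(A_2N^\lambda W\bigr).
\end{array}
\end{equation}
In the middle line $\sigma_K^2=\lim\Var(I_N)/N$, which exists and is positive (see SI).

The regimes differ in which nodes produce the fluctuations. For $3\le K\le26$ these are the many small nodes. For $K\ge27$ they are the first few splits, which matter through the oscillating term in Eq.~\eqref{eq:mean}. For $K=2$ they are the stalls, with equal contributions from all scales up to about $\sqrt N$.

\section{Probability of atypical trees}

A stall at size $n$ removes a subtree that would have carried about $h_Kn$ nats. A deficit of $x$ nats can therefore be caused by one stalled chunk of size $x/h_K$. We show that the expected number of stalled chunks of size at least $sN$ is asymptotic to $N^{1-K}\Psi_K(s)$, where
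\begin{equation}\label{eq:Psi}
\Psi_K(s)=K!\sum_{j=1}^{K-1}\frac{s^{\,1-K-\lambda_j}}{\mu_j(\lambda_j+K-1)},\qquad 0<s\le1 .
\end{equation}
This function is positive, equals $K!$ at $s=1$, and is asymptotic to $(K-1)!\,s^{-K}/\mu_1$ as $s\to0$. For example,
\[
\Psi_2(s)=\frac2{s^2},\qquad \Psi_3(s)=\frac{12}{5s^3}+\frac{18s^2}{5}.
\]
Define
\[
\Pi_N(x)=N^{1-K}\,\Psi_K\Bigl(\frac{x}{h_KN}\Bigr)\quad\text{for }b_N\le x\le h_KN,\qquad \Pi_N(x)=0\quad\text{for }x<b_N.
\]

\begin{theorem}\label{thm:main}
Fix $K\ge2$. As $N\to\infty$, uniformly in $0\le x\le h_KN-\ln Z(N)$,
\begin{align}
\Prob(I_N\le h_KN-x)&=(1+o(1))\bigl[\Prob(G_N\le-x)+\Pi_N(x)\bigr],\label{eq:lower}\\
\Prob(|I_N-h_KN|\ge x)&=(1+o(1))\bigl[\Prob(|G_N|\ge x)+\Pi_N(x)\bigr].\label{eq:two}
\end{align}
In addition, for every $p\ge1$ there is a constant $C_{K,p}$ with $\Prob(I_N\ge h_KN+x)\le C_{K,p}(b_N/x)^p$ for all $x>0$ and $N\ge2$.
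\end{theorem}

The range in Eq.~\eqref{eq:lower} cannot be extended to larger $x$, because the left side is then zero. The error is relative, so the formula remains informative for the rarest values of $I_N$ in this range. For $3\le K\le26$, the two terms exchange dominance at $x\sim\sigma_K\sqrt{(K-2)N\ln N}$, and the theorem holds there as well.

Taking $x$ proportional to $N$ gives the exact rate of convergence in Eq.~\eqref{eq:aep}.

\begin{corollary}\label{cor:aep}
For fixed $K\ge2$ and $0<\epsilon<h_K$,
\begin{equation}
\Prob\Bigl(\Bigl|-\frac1N\ln P(T)-h_K\Bigr|\ge\epsilon\Bigr)\sim\frac{\Psi_K(\epsilon/h_K)}{N^{K-1}}.
\end{equation}
Conditionally on this event, $I_N/N-h_K(1-n^*/N)\to0$ in probability, where $n^*$ is the size of the largest leaf.
\end{corollary}

For the value $K=4$ fitted to fiction in \cite{zhong}, atypical trees thus have probability of order $N^{-3}$. Chebyshev's inequality gives only $N^{-1}$, even with the exact variance, which we determine next.

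\begin{corollary}\label{cor:clt}
Fix $K\ge2$. If $K\le26$, then $(I_N-h_KN)/\sqrt{\Var G_N}$ converges in law to $\mathcal N(0,1)$. If $K\ge27$, then $(I_N-h_KN)/N^\alpha$ is tight and has no limit law. Furthermore,
\begin{equation}
\Var I_N\sim4h_2^2N\ln N\quad(K=2),\qquad \Var I_N\sim\Var G_N\asymp b_N^2\quad(K\ge3).
\end{equation}
\end{corollary}

For $K=2$ the variance is twice that of the limiting Gaussian. The other half comes from stalls of size between $\sqrt N$ and $N$, which a typical tree does not contain.

\section{Compression below the entropy rate}

A fixed-length code of rate $r$ can represent at most $e^{rN}$ trees, and it succeeds when the sampled tree is one of them. For a memoryless source on a finite alphabet, the success probability at a rate below the entropy is exponentially small. In the tree ensemble it is much larger.

\begin{corollary}\label{cor:code}
For fixed $K\ge2$ and $0<r<h_K$,
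\begin{equation}
\max_{|\mathcal C|\le e^{rN}}\Prob(T\in\mathcal C)\sim\frac{\Psi_K(1-r/h_K)}{N^{K-1}},
\end{equation}
where the maximum is over sets $\mathcal C$ of trees of size $N$.
\end{corollary}

\section{Related work}

The closest work is \cite{sivan}. Besides the results already mentioned, it gives a series for $h_K$ and the limiting densities of nodes of each size. We take two devices from it: treating the stall as a correction to the splitting entropy, and sampling a uniform split by throwing points into a randomly cut interval.

Without stalls, the ensemble is a close relative of the random $K$-ary search tree. There, the change from Gaussian to oscillating fluctuations between $26$ and $27$ is due to Mahmoud and Pittel \cite{mahmoud} and Chern and Hwang \cite{chernhwang}. The oscillating regime was described through a complex martingale limit by Chauvin and Pouyanne \cite{chauvin}, and the corresponding theory for fragmentation is in \cite{dean,janson}. Fill and Kapur \cite{fill} treat general additive functionals, including the negative log-probability of a search tree, and our Lemma~\ref{lem:transfer} is the analogue of their exact transfer theorem. The threshold at $27$ and the variable $W$ come from this literature. Search trees have no stalls, however, and stalls are responsible for the regime $K=2$, for the term $\Pi_N$, and for Corollaries~\ref{cor:aep} and~\ref{cor:code}.

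For sums of independent heavy-tailed variables, formulas that add a Gaussian tail to the probability of one large jump are classical \cite{nagaev,rozovskii}, and Theorem~\ref{thm:main} is modeled on them. In a tree, each choice determines the number and the sizes of the later terms. This is why the jump term involves all roots of Eq.~\eqref{eq:char} and why the central term is built from $W$ when $K\ge27$. Our proof also uses the Skorokhod embedding of martingales \cite{hall} and a coin-flipping argument in the style of Erd\H{o}s's treatment of the Littlewood--Offord problem \cite{erdos}.

\section*{Discussion}

The information content of a random semantic tree leaves its typical value in two ways. Ordinary splits and small stalls add up to a fluctuation of order $b_N$, and a single large stall can remove any fraction of the information. Theorem~\ref{thm:main} shows that the probabilities of these two mechanisms add, at every scale. The stopping rule was already known to change the value of $h_K$ through its effect on small chunks \cite{sivan}. Through its effect on large chunks, it also fixes the speed of equipartition.

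The results have limits. The branching factor is fixed, and we claim no uniformity in $K$. For the far upper tail taken alone we prove a bound, which suffices for Eq.~\eqref{eq:two}, but no asymptotic formula. Finally, the theorems concern the ensemble. Whether the segmentation of real texts leaves large chunks unsplit at a comparable frequency is an empirical question that we have not examined.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}{\large\bf Supplementary Information}\end{center}

Throughout, $K$ is fixed, $h=h_K$, $b=b_N$, and $N$ is large. Positive constants $c,C$ may change from line to line. They depend on $K$ and on fixed exponents, and $C_p$ also depends on $p$. We write $\|\cdot\|_p$ for the $L^p$ norm. Sums involving $n_v$ run over active nodes, and $\zeta_v$ is the indicator that $v$ stalls. We reveal the choices of the active nodes one at a time in breadth-first order, and $\E_v$ denotes conditional expectation just before the choice at $v$.

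We use three standard results.
\begin{itemize}
\item \emph{Burkholder's inequality} \cite[Theorem 2.11]{hall}. For martingale differences $d_v$ and $p\ge2$,
\[
\Bigl\|\sum d_v\Bigr\|_p\le C_p\Bigl(\Bigl\|\sum\E_v|d_v|^2\Bigr\|_{p/2}^{1/2}+\bigl\|\sup|d_v|\bigr\|_p\Bigr).
\]
\item \emph{Skorokhod's embedding} \cite[Appendix I]{hall}. For a bounded centered variable $d$, there is a randomized stopping time $\tau$ of a Brownian motion $\mathcal B$ such that $\mathcal B(\tau)$ has the law of $d$, $\E\tau=\E d^2$, and $\E\tau^p\le C_p\E|d|^{2p}$ for $p\ge1$.
\item \emph{The Dvoretzky--Kiefer--Wolfowitz inequality} \cite{massart}. The empirical distribution function of $N$ independent uniform points differs somewhere from the identity by more than $u$ with probability at most $2e^{-2Nu^2}$.
\end{itemize}

\section{Number of nodes at each scale}

\begin{lemma}\label{lem:count}
For $p\ge1$ and $y\ge1$,
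\[
\Bigl\|\sum_{n_v\ge y}n_v^a\Bigr\|_p\le CpNy^{a-1}\quad(a<1),\qquad
\Bigl\|\sum_{n_v\le y}n_v^a\Bigr\|_p\le CpNy^{a-1}\quad(a>1),
\]
and $\|\sum n_v\|_p\le CpN\ln N$. The first two bounds also hold for the lengths $\ell_v$, with $N=1$, $0<y\le1$, and sums over all words.
\end{lemma}

\begin{proof}
Consider the active nodes with size in $[u,3u/2)$, where $u\le N$. Call such a node final if all its parts are at most $2n_v/3$. This has conditional probability at least $c$, because the probability is positive for each size $n\ge2$ and has a positive limit. The children of a final node are smaller than $u$. Hence final nodes are disjoint chunks, and there are at most $N/u$ of them.

The number of nodes in the range is therefore stochastically dominated by a sum of $\lfloor N/u\rfloor+1$ geometric variables with parameter $c$. Its $L^p$ norm is at most $CpN/u$. Summing over a geometric sequence of ranges proves the bounds. The same argument applies to lengths.
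\end{proof}

\section{Means of additive functionals}

\subsection{Exact solution of the recursion}

For a sequence $(w_n)_{n\ge2}$, called a toll, put $X=\sum_vw_{n_v}$. Let $\bar X_n$ be its mean for root size $n$, with $\bar X_0=\bar X_1=0$. Define
\begin{equation}\label{eq:resolvent}
\tilde w_n=w_n-q_n\bar X_n,\qquad
(\mathcal R_zf)_n=\frac{n!}{\Gamma(n+1-z)}\sum_{m=2}^n\frac{\Gamma(m-z)}{m!}f_m\quad(\Re z\le1).
\end{equation}
By Stirling's formula, the coefficient of $f_m$ here is $n^zm^{-1-z}(1+O(1/m))$.

\begin{lemma}\label{lem:transfer}
For every toll,
\begin{equation}\label{eq:exact}
\bar X=\tilde w+\sum_{j=1}^{K-1}\mu_j^{-1}\mathcal R_{\lambda_j}\tilde w.
\end{equation}
If $\max(\alpha,0)<a<1$ and $|w_n|\le n^a$, then, with $C$ independent of the toll,
\begin{equation}\label{eq:rate}
|\bar X_n-\gamma n|\le Cn^a,\qquad \gamma=\frac1{\mu_1}\sum_{m\ge2}\frac{\tilde w_m}{m(m-1)}.
\end{equation}
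\end{lemma}

\begin{proof}
On sequences with $f_0=f_1=0$, define $(\mathcal Pf)_n=\E\sum_if_{n_i}$, where $(n_1,\dots,n_K)$ is a uniform composition of $n$, and $(\vartheta f)_n=n(f_n-f_{n-1})$. Conditioning on the root gives $(1-\mathcal P)\bar X=\tilde w$.

Let $V$ be uniform on the simplex $\{V_i\ge0,\ \sum_{i=1}^K V_i=1\}$. By Dirichlet's integral, a multinomial vector with $n$ trials and random probabilities $V$ is a uniform composition. For an integer $k\ge2$, the sequence $f_n=\binom nk$ therefore satisfies $\vartheta f=kf$ and $\mathcal Pf=\chi(k)f$, where
\[
\chi(z)=\frac{K!}{(z+1)\cdots(z+K-1)},\qquad \chi(z)=K\,\E V_1^z\ \text{ for }\Re z>-1.
\]
Since the roots are simple, partial fractions give
\begin{equation}\label{eq:partial}
\Phi(z):=\frac1{1-\chi(z)}=1+\sum_j\frac1{\mu_j(z-\lambda_j)}.
\end{equation}
The sequences $\binom nk$ with $2\le k\le N$ form a basis on $\{2,\dots,N\}$. Hence $(1-\mathcal P)^{-1}=\Phi(\vartheta)$. Direct substitution shows $(\vartheta-z)\mathcal R_zf=f$, which proves Eq.~\eqref{eq:exact}.

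If $|w_n|\le n^a$, Lemma~\ref{lem:count} gives $|\bar X_n|\le Cn$, so $|\tilde w_n|\le Cn^a$. The terms with $j\ge2$ in Eq.~\eqref{eq:exact} are then $O(n^a)$, and the term with $j=1$ is $\gamma n+O(n^a)$.
\end{proof}

We call $\gamma$ the rate of the toll. Let $\nu_m$ be the rate of $w_n=\one\{n=m\}$. For $K=2$, the recursion is $\bar X_n=w_n+\frac2{n+1}\sum_{m<n}\bar X_m$, and induction gives the known solution \cite{zhong,sivan}
\begin{equation}\label{eq:K2}
\bar X_n=w_n+2(n+2)\sum_{m=2}^{n-1}\frac{w_m}{(m+2)(m+3)},\qquad \nu_m=\frac2{(m+2)(m+3)}.
\end{equation}
For $K\ge3$, note that active nodes of size $m$ are disjoint. Their mean number is zero for $n<m$ and at most $n/m$ in general. Equation~\eqref{eq:rate} gives $\mu_1\nu_m\ge m^{-2}-Cm^{-K}$. Thus, for every $K$, $\nu_m>0$ for large $m$. In particular, a nonnegative toll covered by Eq.~\eqref{eq:rate} has a positive rate if it is positive for all large $n$.

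\subsection{Expansion of the entropy}

We prove Eq.~\eqref{eq:mean}. Take $w_n=\ln Z(n)$, whose rate is $h>0$. Choose $\epsilon_0\in(0,\frac12)$ with $\epsilon_0<1-\alpha$ such that no root has real part in $[-\epsilon_0,0)$. By Lemma~\ref{lem:transfer},
\[
\tilde w_n=(K-1)\ln n+\beta+O(n^{-\epsilon_0}),\qquad \beta=-\ln(K-1)!-2h\one\{K=2\}.
\]
Every root $z$ is nonzero. For $n\ge2$ set
\[
f_n=-\frac{(K-1)\ln n+\beta}{z}-\frac{K-1}{z^2}.
\]
Then $\tilde w-(\vartheta-z)f=O(n^{-\epsilon_0})$. Applying $\mathcal R_z$ shows that $(\mathcal R_z\tilde w)_n-f_n$ is $O(n^{-\epsilon_0})$ if $\Re z<0$. If $\Re z\ge0$, it is a constant multiple of $n!/\Gamma(n+1-z)$ plus $O(n^{-\epsilon_0})$. This ratio equals $n$ for $z=1$ and $n^z+O(n^{-\epsilon_0})$ for the other roots.

In Eq.~\eqref{eq:exact}, the logarithmic and constant terms add up to
\[
\bigl((K-1)\ln n+\beta\bigr)\Phi(0)+(K-1)\Phi'(0).
\]
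Since $\Phi(0)=-1/(K-1)$ and $\Phi'(0)=-K(K-1)^{-2}\sum_{k<K}k^{-1}$, this is $-\ln n+c_K$. This proves Eq.~\eqref{eq:mean}. For $K\ge14$, dividing $(\mathcal R_\lambda\tilde w)_n$ by $n^\lambda$ and letting $n\to\infty$ identifies
\begin{equation}\label{eq:A}
A_2=\frac{\Gamma(1-\lambda)}{\mu_2}S,\qquad S=\sum_{m\ge2}u_m\bigl(\ln Z(m)-q_mH(m)\bigr),\qquad u_m=\frac1{m!}\prod_{k=1}^{m-1}(k-\lambda).
\end{equation}

\subsection{The amplitude does not vanish}

Let $K\ge14$, so that $0<\alpha<1$. We complete the proof of Theorem~\ref{thm:mean} by showing that $\Re S<0$.

\paragraph{Position of the root.}
For $0\le r\le1$, there is a unique $\omega(r)\ge0$ with $\prod_{k=1}^{K-1}|r+k+\ii\omega(r)|=K!$. It is continuous and strictly decreasing in $r$, and $\omega(1)=0$. In particular $\omega>0$, and $\lambda,\bar\lambda$ are the only roots with real part $\alpha$. The function
\[
\Theta(r)=\sum_{k=1}^{K-1}\arctan\frac{\omega(r)}{r+k}
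\]
is also continuous and strictly decreasing, with $\Theta(1)=0$. Roots correspond to $\Theta(r)\in2\pi\mathbb Z$, so $\Theta(\alpha)=2\pi$. Because $\sum_{k=2}^{14}\arctan(3.5/k)>6.4>2\pi$, we have $\omega<7/2$. Also $|\lambda|\ge1$, because $K!\le\prod_k(|\lambda|+k)$.

\paragraph{Contribution of the splits.}
Since $u_1=1$ and $Z(1)=K$,
\begin{equation}\label{eq:S}
S=-\ln K+S_0-\sum_{m\ge2}u_mq_mH(m),\qquad S_0=\sum_{m\ge1}u_m\ln Z(m).
\end{equation}
The binomial series and Frullani's integral give
\[
\sum_{m\ge1}u_m(1-z^m)=\frac{(1-z)^\lambda}{\lambda}\quad(0\le z\le1),\qquad
\ln Z(m)=\int_0^\infty(1-e^{-mt})\sum_{k=1}^{K-1}e^{-kt}\,\frac{dt}t.
\]
As $u_m=O(m^{-1-\alpha})$, we may exchange sum and integral. With $y=1-e^{-t}$,
\[
\lambda S_0=\int_0^1y^{\lambda-2}\bigl(1-(1-y)^{K-1}\bigr)g(y)\,dy,\qquad g(y)=\frac{y}{-\ln(1-y)}=\int_0^1(1-y)^r\,dr.
\]
The last expression shows that $g(y)=1-y/2-\sum_{k\ge2}g_ky^k$, with $g_k\ge0$, $g_2=1/12$ and $\sum_{k\ge2}g_k=1/2$. The beta integral and Eq.~\eqref{eq:char} give
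\begin{align*}
\int_0^1y^{\lambda-1}\bigl(1-(1-y)^{K-1}\bigr)dy&=\frac1\lambda-\frac1{K\lambda}=\frac{K-1}{K\lambda},\\
\int_0^1y^{\lambda-2}\bigl(1-(1-y)^{K-1}\bigr)dy&=\frac1{\lambda-1}\Bigl(1-\frac{\lambda+K-1}{K\lambda}\Bigr)=\frac{K-1}{K\lambda},
\end{align*}
after an integration by parts in the second line. Using $|\lambda|\ge1$, we conclude that
\begin{equation}\label{eq:S0}
|S_0|\le\frac12+\sum_{k\ge2}\frac{g_k}{k-1}\le\frac12+\frac1{12}+\frac5{24}<0.8 .
\end{equation}

\paragraph{Contribution of the stalls.}
We have $\Re u_2=(1-\alpha)/2>0$, so the term $m=2$ in Eq.~\eqref{eq:S} only lowers $\Re S$. For the other terms,
\[
|u_m|\le\frac1{m!}\prod_{k=1}^{m-1}\sqrt{k^2+49/4}<3.05,
\]
because the middle expression increases up to $m=6$, where it is $3.047\ldots$, and decreases afterwards.

Put $\varphi(m)=\binom{m+1}2-1$. For positive integers $k,l$ we have $\varphi(k+l)-\varphi(k)-\varphi(l)=kl+1\ge k+l$. Together with $Z(m)\le K^m$, this gives $H(m)\le\varphi(m)\ln K$ by induction. Next, $q_m=m!\,K!/(m+K-1)!$ decreases with $K$. Write $\varphi(m)=\frac12(m+1)(m+2)-(m+1)-1$ and use the telescoping sums
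\[
\sum_{m\ge3}\frac{(m+k)!}{(m+13)!}=\frac{(3+k)!}{(12-k)\,15!}\qquad(k=0,1,2).
\]
For all $K\ge14$ we obtain
\[
\sum_{m\ge3}q_m\varphi(m)\le\frac1{15}\Bigl(\frac{60}{10}-\frac{24}{11}-\frac6{12}\Bigr)=\frac{73}{330},
\qquad\text{so}\qquad
\sum_{m\ge3}|u_m|q_mH(m)<0.68\ln K.
\]
Equations~\eqref{eq:S} and \eqref{eq:S0} now give $\Re S<0.8-0.32\ln14<0$. \qed

\subsection{Expected number of large stalls}

Let $\Lambda_N(y)$ be the expected number of stalled nodes of size at least $y$. Lemma~\ref{lem:count} gives $\Lambda_N(y)\le CNy^{-K}$.

\begin{lemma}\label{lem:Lambda}
The function $s^K\Psi_K(s)$ extends to a positive continuous function on $[0,1]$, and $\Psi_K(1)=K!$. Uniformly in $N^{1/K}\le y\le N$,
\[
\Lambda_N(y)=N^{1-K}\Psi_K(y/N)\bigl(1+O(y^{-1}+Ny^{-K})\bigr).
\]
\end{lemma}

\begin{proof}
$\Lambda_n(y)$ is the mean associated with the toll $q_n\one\{n\ge y\}$. It vanishes for $n<y$ and is $O(Ny^{-K})$ for $n\le N$. Put $u=y^{-1}+Ny^{-K}$. Then
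\[
\tilde w_n=K!\,n^{1-K}(1+O(u))\one\{n\ge y\}\qquad(n\le N).
\]
Insert this in Eq.~\eqref{eq:exact}. Since $|N^{\lambda_j}m^{-K-\lambda_j}|\le Nm^{-K-1}$ for $m\le N$, replacing sums by integrals gives, with $s=y/N$,
\[
\Lambda_N(y)=K!\,N^{1-K}\Bigl(1+\sum_j\frac{s^{1-K-\lambda_j}-1}{\mu_j(\lambda_j+K-1)}\Bigr)+O(uNy^{-K}).
\]
The function $\chi$ has a pole at $1-K$, so $\Phi(1-K)=0$. By Eq.~\eqref{eq:partial} this means $\sum_j[\mu_j(\lambda_j+K-1)]^{-1}=1$. Hence the main term is $N^{1-K}\Psi_K(s)$, and $\Psi_K(1)=K!$.

Since $\Lambda_N(y)\ge q_N$, letting $N\to\infty$ at fixed $s$ gives $\Psi_K(s)\ge K!$. Finally, $s^K\Psi_K(s)\to(K-1)!/\mu_1$ as $s\to0$, because $\alpha<1$. This proves positivity and turns the additive error into a relative one.
\end{proof}

As a check, for $K=2$ and integers $2\le y\le N$, Eq.~\eqref{eq:K2} telescopes to $\Lambda_N(y)=2(N+2)/((y+1)(y+2))$, in agreement with $\Psi_2(s)=2/s^2$.

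\section{Separation of the large stalls}

Fix a cutoff $L\ge N^{1/K}$, and let
\[
J=\sum_{n_v>L}\zeta_v,\qquad D=\sum_{n_v>L}n_v\zeta_v
\]
be the number and the total size of the stalled nodes above it.

\subsection{Martingale decomposition}

Let $X$ have toll $w$, and put $r_n=\bar X_n-\gamma n$ for a constant $\gamma$. Assume that $|w_n|,|r_n|\le n^a$ for some $a\in(0,1)\setminus\{\frac12\}$. In particular $|\gamma|=|r_1|\le1$. Other tolls will be reduced to this case by scaling. With $n_{vi}$ denoting the parts chosen at $v$, the variables
\[
\Delta_v=w_{n_v}+(1-\zeta_v)\sum_i\bar X_{n_{vi}}-\bar X_{n_v}
\]
are martingale differences with sum $X-\bar X_N$. Since $\sum_in_{vi}=n_v$,
\begin{equation}\label{eq:e}
\Delta_v=e_v-\gamma n_v(\zeta_v-q_{n_v}),\qquad
e_v=w_{n_v}+(1-\zeta_v)\sum_ir_{n_{vi}}-r_{n_v}-\gamma n_vq_{n_v}.
\end{equation}
Here $\E_ve_v=0$ and $|e_v|\le Cn_v^a$. Define
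\[
d_v=e_v-\gamma n_v(\zeta_v-q_{n_v})\one\{n_v\le L\},\qquad M=\sum_vd_v,\qquad Q=\sum_v\E_vd_v^2 .
\]

\begin{lemma}\label{lem:mart}
Under these assumptions, for every $p\ge1$,
\begin{gather}
\|X-\gamma(N-D)-M-r_N\|_p\le C_pL,\qquad \|Q\|_p\le C_p(N^{2a}+b^2),\label{eq:decomp}\\
\|X-\gamma(N-D)\|_p\le C_p(N^a+b+L).\label{eq:moment}
\end{gather}
\end{lemma}

\begin{proof}
The variable in the first bound equals $\gamma\sum_{n_v>L}n_vq_{n_v}$. By Lemma~\ref{lem:count}, its norm is at most $C_pNL^{1-K}\le C_pL$. The second bound follows from the same lemma and $\E_vd_v^2\le C(n_v^{2a}+n_v^{3-K})$. Since $|d_v|\le C(N^a+L)$, Burkholder's inequality gives the third.
\end{proof}

From now on, $r_n,\Delta_v,e_v,d_v,M,Q$ refer to $X=I_N$ and $\gamma=h$. By Theorem~\ref{thm:mean}, we may take $a=\alpha$ if $K\ge27$, and we fix $a\in(\max(\alpha,\frac14),\frac12)$ if $K\le26$. Define $Y$ and $B$ by
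\begin{equation}\label{eq:B}
Y=I_N-hN=B-hD,\qquad\text{so that}\qquad \|B\|_p\le C_p(b+L).
\end{equation}
The same bound, with the same cutoff, holds for every root size $2\le n\le N$.

\subsection{Trees that contain a large stall}

The next lemma shows that two large stalls are unlikely, and that one large stall does not inflate the moments of $B$.

\begin{lemma}\label{lem:stalls}
We have $\E J\le CNL^{-K}$ and $\E J(J-1)\le C(NL^{-K})^2$. For $y>L$ and $p\ge1$,
\begin{align}
\Prob(D\ge y)&=\Lambda_N(y)+O\bigl((NL^{-K})^2\bigr),\label{eq:Dtail}\\
\E\Bigl[|B|^p\sum_{n_v\ge y}\zeta_v\Bigr]&\le C_p(b+L)^pNy^{-K}.\label{eq:palm}
\end{align}
\end{lemma}

\begin{proof}
Let $T_v$ be the subtree at $v$, and let $T^v$ be the tree obtained from $T$ by making $v$ stall. Given the choices outside $T_v$, that subtree is a fresh tree of size $n_v$. Hence, for a nonnegative function $f$ that does not distinguish the $K$ ways of stalling,
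\begin{equation}\label{eq:prune}
\E\sum_v\zeta_vf(v,T)=\E\sum_vq_{n_v}f(v,T^v).
\end{equation}
Put $U=\sum_{n_v>L}q_{n_v}$. Then $\E J=\E U$, and $\|U\|_2\le CNL^{-K}$ by Lemma~\ref{lem:count}. Since $J(T^v)-1\le J(T)$ and $U(T^v)\le U(T)$, two applications of Eq.~\eqref{eq:prune} give
\[
\E J(J-1)\le\E JU\le\E U^2.
\]
The variables $\one\{D\ge y\}$ and $\sum_{n_v\ge y}\zeta_v$ agree when $J\le1$, and both lie in $[0,J(J-1)]$ otherwise. This proves Eq.~\eqref{eq:Dtail}.

For $n_v>L$ we have $B(T^v)=B(T)-B(T_v)+\ln Z(n_v)$. Apply Eq.~\eqref{eq:prune}, and use Eq.~\eqref{eq:B} conditionally for $T_v$. With $U_y=\sum_{n_v\ge y}q_{n_v}$, the left side of Eq.~\eqref{eq:palm} is at most
\[
C_p\bigl(\E[|B|^pU_y]+(b+L)^p\,\E U_y\bigr).
\]
The Cauchy--Schwarz inequality and $\|U_y\|_2\le CNy^{-K}$ complete the proof.
\end{proof}

\section{Coupling with the typical fluctuation}

Set $R=b^K/N$. This is $\ln N$ for $K=2$ and a positive power of $N$ for $K\ge3$. Fix $0<\delta\le1/(4K)$ so small that $bR^{2\delta}\le N^{1-\delta}$ for large $N$. In this section we take
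\begin{equation}\label{eq:cutoff}
L=bR^{-\delta},\qquad \mathcal E=\{D\le N^{1-\delta}\}.
\end{equation}
Then $NL^{-K}\le R^{-3/4}$, so the cutoff is admissible. Call an event \emph{negligible} if its probability is $O(R^{-2})$. By Markov's inequality, a variable whose $L^p$ norm is at most $C_pu$ for every $p$ exceeds $uR^c$ only on a negligible event, for any fixed $c>0$.

\begin{lemma}\label{lem:coupling}
There are $c>0$ and a coupling of $T$ with $G_N$ such that $\mathcal E\cap\{|B-G_N|>bR^{-c}\}$ is negligible.
\end{lemma}

\subsection{Proof for $K\le26$}

Put $\sigma^2=2h^2$ if $K=2$ and $\sigma^2=\sigma_K^2$ otherwise. We first show that, with $c$ independent of $p$,
\begin{equation}\label{eq:Q}
\|(Q-\sigma^2b^2)\one_{\mathcal E}\|_p\le C_pb^2R^{-c}.
\end{equation}

Suppose $3\le K\le26$. Let $s_n$ be the value of $\E_v\Delta_v^2$ at a node of size $n$. By Eq.~\eqref{eq:e}, $s_n=O(n^{2a})$, where $\frac12<2a<1$. Also $s_n>0$ for $n\ge3$, because a stall and the split $(n-1,1,0,\dots,0)$ give different values of $\Delta_v$. Since $\Var I_N=\E\sum_vs_{n_v}$, Lemma~\ref{lem:transfer} and the remark after it show that $\sigma_K^2$ exists, is the rate of this toll, and is positive. Equation~\eqref{eq:moment} for this toll and Lemma~\ref{lem:count} give
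\[
\Bigl\|\sum_vs_{n_v}-\sigma^2(N-D)\Bigr\|_p\le C_pN^{2a},\qquad
\Bigl\|Q-\sum_vs_{n_v}\Bigr\|_p\le C\Bigl\|\sum_{n_v>L}n_v^{2a}\Bigr\|_p\le C_pNL^{2a-1}.
\]
On $\mathcal E$ we have $D\le N^{1-\delta}$, and Eq.~\eqref{eq:Q} follows.

Suppose $K=2$. Since $n^2q_n(1-q_n)=2n+O(1)$,
\[
\E_vd_v^2=2h^2n_v\one\{n_v\le L\}+O(n_v^{a+1/2}).
\]
The sum of the error terms has norm at most $C_pN$. The toll $n\one\{n\le L\}$ is at most $L^{1/4}n^{3/4}$. By Eq.~\eqref{eq:K2}, its rate is
\[
\gamma_L=\sum_{2\le m\le L}m\nu_m=2\ln L+O(1)=\ln N+O(\ln\ln N).
\]
Lemmas~\ref{lem:transfer} and \ref{lem:mart}, with exponent $3/4$, give
\[
\Bigl\|\sum_{n_v\le L}n_v-\gamma_L(N-D)\Bigr\|_p\le C_pL^{1/4}N^{3/4}\le C_pN.
\]
Thus $\|(Q-2h^2N\ln N)\one_{\mathcal E}\|_p\le C_pN\ln\ln N$, which proves Eq.~\eqref{eq:Q}.

Now construct the tree along a Brownian motion $\mathcal B$. At each active node $v$, embed the conditional law of $d_v$ in the next stretch of $\mathcal B$, taking time $\tau_v$. Then use independent randomness to draw the choice at $v$ from its conditional law given $d_v$. This gives a tree with the correct law, and $M=\mathcal B(\tau)$ with $\tau=\sum_v\tau_v$.

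We have $|d_v|\le u:=C(N^a+L)\le CbR^{-c}$. Hence $\E_v\tau_v=\E_vd_v^2$ and $\E_v\tau_v^p\le C_pu^{2p-2}\E_vd_v^2$. For $p\ge2$, Burkholder's inequality and Eq.~\eqref{eq:decomp} give
\[
\E|\tau-Q|^p\le C_p\bigl(u^p\,\E Q^{p/2}+u^{2p-2}\,\E Q\bigr)\le C_p(ub)^p.
\]
Together with Eq.~\eqref{eq:Q}, this shows that for some $c_1>0$ we have $|\tau-\sigma^2b^2|\le b^2R^{-4c_1}$ on $\mathcal E$, outside a negligible event. Put $G_N=\mathcal B(\sigma^2b^2)$. By the reflection principle, $\mathcal B$ moves more than $bR^{-c_1}$ away from $G_N$ within this time window with probability at most $C\exp(-R^{2c_1}/2)$. Finally, $\|B-M\|_p\le C_p(N^a+L)$ by Eq.~\eqref{eq:decomp}. This proves the lemma for $K\le26$. \qed

\subsection{Proof for $K\ge27$}

Let $V_v$ be the independent uniform points of the simplex that define the continuous model, so that $\ell_{vi}=\ell_vV_{v,i}$. Since $\chi(\lambda)=1$, the variables
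\[
\xi_v=\sum_i\ell_{vi}^\lambda-\ell_v^\lambda
\]
are martingale differences in breadth-first order, with $|\xi_v|\le(K+1)\ell_v^\alpha$. As $2\alpha>1$, Lemma~\ref{lem:count} and Burkholder's inequality show that $W=1+\sum_v\xi_v$ converges in every $L^p$ and that
\begin{equation}\label{eq:Wtail}
\Bigl\|\sum_{\ell_v\le y}\xi_v\Bigr\|_p\le C_py^{\alpha-1/2}.
\end{equation}

Throw $N$ independent uniform points into the unit interval, and let $n_v$ count those in piece $v$. At word $v$, reveal both $V_v$ and the counts $n_{vi}$. Given the past, these counts form a uniform composition of $n_v$. Applying the stopping rules therefore gives a tree $T$ with the correct law, and the $d_v$, set to zero at inactive words, remain martingale differences.

By Theorem~\ref{thm:mean}, $r_n=2\Re(A_2n^\lambda)+O(n^{\alpha'})$ for some $\alpha'\in[2\alpha/3,\alpha)$. Outside a negligible event, $|n_v-N\ell_v|\le N^{2/3}$ for all words, by the Dvoretzky--Kiefer--Wolfowitz inequality. The function $u\mapsto u^\lambda$, with $0^\lambda=0$, is H\"older continuous of order $\alpha$ on $[0,\infty)$. Hence, for all words,
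\begin{equation}\label{eq:rcoupled}
r_{n_v}=2\Re(A_2N^\lambda\ell_v^\lambda)+O(N^{\alpha'}).
\end{equation}

Take $y=N^{-\theta}$ with $0<\theta<\min(\delta,(\alpha-\alpha')/2)$. Outside another negligible event, at most $N^{2\theta}$ words have $\ell_v>y$. Each of them has $n_v>N^{1-\delta}>L$. On $\mathcal E$, induction from the root shows that they are all active and that none stalls. For these words, Eqs.~\eqref{eq:e} and \eqref{eq:rcoupled} give $d_v=2\Re(A_2N^\lambda\xi_v)+O(N^{\alpha'})$. Therefore
\[
r_N+\sum_{\ell_v>y}d_v=2\Re\Bigl(A_2N^\lambda\Bigl(1+\sum_{\ell_v>y}\xi_v\Bigr)\Bigr)+O(N^{\alpha'+2\theta}).
\]
On the same event, the rest of $M$ equals $M'=\sum_vd_v\one\{\ell_v\le y,\ n_v\le2Ny\}$. The indicators are known before the choice at $v$. Burkholder's inequality and Lemma~\ref{lem:count} thus give $\|M'\|_p\le C_p(by^{\alpha-1/2}+L)$. Combining these estimates with Eqs.~\eqref{eq:decomp} and \eqref{eq:Wtail} proves the lemma. \qed

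\section{Regularity of the typical fluctuation}

To turn the coupling into a relative error, we need the tails of $G_N$ to be insensitive to small shifts. Put $\eta=(\ln R)^{-7}$.

\begin{lemma}\label{lem:regular}
For either choice of sign:
\begin{enumerate}
\item[(a)] $\|G_N\|_p\le C_pb$ and $\Var G_N\ge cb^2$.
\item[(b)] $\Prob(\pm G_N\ge tb)\ge\exp(-C(1+t)^C)$ for all $t\ge0$.
\item[(c)] For fixed $k$, uniformly in $x\in\mathbb R$ and $|u|\le k\eta b$,
\[
\Prob(\pm G_N\ge x+u)=(1+o(1))\Prob(\pm G_N\ge x)+O(R^{-2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $K\le26$, parts (a) and (b) are immediate. The logarithmic derivative of the Gaussian tail at $t$ is $O(1+\max(t,0))$. This gives (c) for $x\le b\ln R$, and for larger $x$ both probabilities are $O(R^{-2})$.

Let $K\ge27$. Then $\pm G_N/b=2|A_2|\Re(e^{\ii\phi}W)$ for some angle $\phi$, and $A_2\ne0$. All estimates below are uniform in $\phi$. If $\mathcal S$ is the set of leaves of a fixed finite full $K$-ary tree, or the set of words at which the length first falls to $y$ or below, then Eq.~\eqref{eq:W} gives
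\begin{equation}\label{eq:line}
W=\sum_{v\in\mathcal S}\ell_v^\lambda W_v .
\end{equation}
Given the cuts above $\mathcal S$, the $W_v$ are independent copies of $W$.

(a) The moments were bounded above. Let $f(u)=\Re(e^{\ii\phi}u^\lambda)$. The variance of $\Re(e^{\ii\phi}W)$ is at least that of $\sum_if(V_i)$. If this sum were constant on the simplex, then $f'(u)=f'(u')$ whenever $u,u'>0$ and $u+u'<1$. So $f'$ would be constant, although it is unbounded near zero. The variance is thus positive for each $\phi$, and continuity in $\phi$ gives a uniform bound.

(b) Since $\omega>0$, for every large $m_0$ there is $m\in[m_0,Cm_0]$ with $m\equiv1\pmod{K-1}$ and $\cos(\phi-\omega\ln m)\ge3/4$. Fix a full $K$-ary tree with $m$ leaves. There are vectors $V_v^*$ at its internal nodes, with all coordinates at least $1/m$, that give every leaf length $1/m$. With probability at least $e^{-Cm\ln m}$, each $V_v$ is within $m^{-3}$ of $V_v^*$ in every coordinate. All leaf lengths are then $(1+O(1/m))/m$, so
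\[
\Re\Bigl(e^{\ii\phi}\sum_{v\in\mathcal S}\ell_v^\lambda\Bigr)\ge\tfrac12m^{1-\alpha}.
\]
The conditional variance in Eq.~\eqref{eq:line} is at most $C\sum\ell_v^{2\alpha}\le C$. Chebyshev's inequality gives $\Prob(\Re(e^{\ii\phi}W)\ge\frac14m^{1-\alpha})\ge\frac12e^{-Cm\ln m}$, which implies (b).

(c) Take $y=(\ln R)^{-2}$ and the corresponding set $\mathcal S$. Lemma~\ref{lem:count}, with $p$ a small multiple of $1/y$, shows that $|\mathcal S|\le Ky^{-2}$ except with probability $e^{-c/y}$. In that case the pieces shorter than $y^3$ have total length at most $Ky\le\frac12$. So at least $1/(2y)$ pieces have length in $[y^3,y]$.

Generate each $W_v$ by drawing two independent copies $W_v',W_v''$ and selecting one with a fair coin. By (a) and the Paley--Zygmund inequality, $|\Re(e^{\ii\phi'}(W_v'-W_v''))|\ge c$ with probability at least $c$, uniformly in $\phi'$. Hence, except with probability $Ce^{-c/y}$, there are $m=\lceil c/y\rceil$ coins each of which changes $\pm G_N/b$ by at least $cy^3\ge\eta$. Select them without looking at any coin, and condition on everything else. Then
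\[
\pm G_N/b=z_0+\sum_{i=1}^mz_i\varepsilon_i,\qquad z_1,\dots,z_m\ge\eta,
\]
with independent fair $\varepsilon_i\in\{0,1\}$.

Let $\pi_j(t)$ be the probability that this sum is at least $t$, given $\sum\varepsilon_i=j$. Changing a uniformly chosen zero to a one shows that $\pi_j(t-\eta)\le\pi_{j+1}(t)$. For $j\le m/2+m^{4/5}$ we have $\binom mj\le(1+o(1))\binom m{j+1}$. The remaining values of $j$ have probability at most $e^{-2m^{3/5}}$. Summing over $j$ and removing the conditioning gives, uniformly in $t$,
\[
\Prob(\pm G_N/b\ge t-\eta)\le(1+o(1))\Prob(\pm G_N/b\ge t)+Ce^{-c(\ln R)^{6/5}}.
\]
Iterating a bounded number of times and using monotonicity proves (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

With the cutoff \eqref{eq:cutoff}, we have $Y\le B$ and $\|B\|_p\le C_pb$. Markov's inequality gives the last assertion of the theorem, after enlarging the constant to cover small $N$. Equation~\eqref{eq:two} is trivial at $x=0$. For $x>0$ it follows from Eq.~\eqref{eq:lower} and
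\begin{equation}\label{eq:upper}
\Prob(Y\ge x)=(1+o(1))\Prob(G_N\ge x)+o(\Pi_N(x)).
\end{equation}
We prove Eqs.~\eqref{eq:lower} and \eqref{eq:upper} together. Put
\[
t=x/b,\qquad \rho=Nx^{-K}=R^{-1}t^{-K}.
\]
By Lemma~\ref{lem:Lambda}, $\Pi_N(x)\asymp\rho$ for $t\ge1$. By Lemma~\ref{lem:regular}(b), we can fix $\kappa>0$ such that
\begin{equation}\label{eq:bulklarge}
\Prob(\pm G_N\ge x)\ge R^{-1/2}\qquad\text{for }0\le t\le(\ln R)^\kappa.
\end{equation}

For $t\le R^\delta$, use the cutoff \eqref{eq:cutoff} and the coupling of Lemma~\ref{lem:coupling}, and let $F=\{D\le\eta b\}\subset\mathcal E$. On $F$, outside a negligible event, $|Y-G_N|\le(h+1)\eta b$. Lemma~\ref{lem:regular}(c) gives
\begin{equation}\label{eq:onF}
\Prob(\pm Y\ge x,\,F)=(1+o(1))\Prob(\pm G_N\ge x)+O\bigl(R^{-2}+\Prob(|G_N|\ge x,\,F^c)\bigr).
\end{equation}

\subsection{Small deviations: $0\le t\le(\ln R)^\kappa$}

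Here $\Prob(F^c)\le\E J\le CR^{-3/4}$ and $\Pi_N(x)\le C/R$. Both are of smaller order than the lower bound \eqref{eq:bulklarge}. Equation~\eqref{eq:onF} therefore proves both claims.

\subsection{Crossover: $(\ln R)^\kappa<t\le R^\delta$}

We show that, for every fixed $\epsilon>0$,
\begin{equation}\label{eq:three}
\begin{gathered}
(NL^{-K})^2=o(\rho),\qquad \Prob(|B|>\epsilon x,\,F^c)=o(\rho),\\
\Prob(\pm Y\ge x,\,F)=(1+o(1))\Prob(\pm G_N\ge x)+o(\rho).
\end{gathered}
\end{equation}
In this range $\rho\ge R^{-1-K\delta}\ge R^{-5/4}$, while $(NL^{-K})^2\le R^{-3/2}$. This is the first statement.

On $F^c$, either $J\ge2$ or some stalled node is larger than $\eta b>L$. By Lemma~\ref{lem:stalls},
\[
\Prob(|B|>\epsilon x,\,F^c)\le CR^{-3/2}+C_p(\epsilon t)^{-p}N(\eta b)^{-K}
=CR^{-3/2}+C_p\epsilon^{-p}\rho\,t^{K-p}(\ln R)^{7K}.
\]
Choosing $p>K+7K/\kappa$ proves the second statement.

Equation~\eqref{eq:Dtail} gives $\Prob(\mathcal E^c)\le\Prob(D\ge bR^{2\delta})\le C(R^{-1-2K\delta}+R^{-3/2})=o(\rho)$. By the coupling,
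\[
\Prob(|G_N|\ge x,\,F^c)\le\Prob(|B|>x/2,\,F^c)+\Prob(\mathcal E^c)+O(R^{-2})=o(\rho).
\]
The third statement now follows from Eq.~\eqref{eq:onF}.

\subsection{Large deviations: $t>R^\delta$}

Here we use the cutoff $L=bt^{3/4}$, with the corresponding $B$ and $D$, and set $F=\emptyset$. Then $(NL^{-K})^2=R^{-2}t^{-3K/2}=o(\rho)$. Equation~\eqref{eq:B} and Lemma~\ref{lem:regular}(a) give
\[
\Prob(|B|>\epsilon x)\le C_p\epsilon^{-p}t^{-p/4},\qquad \Prob(|G_N|\ge x)\le C_pt^{-p}.
\]
Since $\rho\ge t^{-K-1/\delta}$, both are $o(\rho)$ for large $p$. Thus \eqref{eq:three} holds in this range too.

\subsection{Contribution of one large stall}

It remains to evaluate the probabilities on $F^c$ in the last two ranges. In both, $L=o(x)$, $\eta b=o(x)$ and $\rho\to0$ uniformly. Since $Y\le B$, the second statement of \eqref{eq:three} gives $\Prob(Y\ge x,F^c)=o(\rho)$. This proves Eq.~\eqref{eq:upper}.

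Since $Y=B-hD$, the same statement gives, for fixed $0<\epsilon<1$,
\[
\Prob\bigl(hD\ge(1+\epsilon)x\bigr)-o(\rho)\le\Prob(Y\le-x,\,F^c)\le\Prob\bigl(hD\ge(1-\epsilon)x\bigr)+o(\rho).
\]
If $(1+\epsilon)x>hN$, we replace the lower bound by $q_N\sim N^{1-K}\Psi_K(1)$. This is valid because a stall at the root lies in $F^c$ and gives $Y=\ln Z(N)-hN\le-x$. Put $s=x/(hN)$. Equation~\eqref{eq:Dtail} and Lemma~\ref{lem:Lambda} now give
\[
(1-o(1))\,\Psi_K\bigl(\min(1,(1+\epsilon)s)\bigr)\le N^{K-1}\Prob(Y\le-x,\,F^c)\le(1+o(1))\,\Psi_K\bigl((1-\epsilon)s\bigr).
\]
The function $s^K\Psi_K(s)$ is positive and uniformly continuous on $[0,1]$. Letting $N\to\infty$ and then $\epsilon\to0$ shows that $\Prob(Y\le-x,F^c)=(1+o(1))\Pi_N(x)$ uniformly. Adding the last statement of \eqref{eq:three} proves Eq.~\eqref{eq:lower}. \qed

\section{Proofs of the corollaries}

\paragraph{Corollary~\ref{cor:aep}.}
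Take $x=\epsilon N$ in Eq.~\eqref{eq:two}. By Lemma~\ref{lem:regular}(a), the term involving $G_N$ decays faster than every power of $N$, which gives the formula. This $x$ lies in the range $t>R^\delta$. With the cutoff used there, for each fixed $0<\epsilon'<\epsilon$, we have $J\le1$ and $|B|\le\epsilon'N$ outside an event of probability $o(N^{1-K})$. If also $|Y|\ge\epsilon N$, then $D>0$. Hence $D=n^*$ and $|I_N-h(N-n^*)|=|B|\le\epsilon'N$. \qed

\paragraph{Corollary~\ref{cor:clt}.}
With the cutoff \eqref{eq:cutoff}, $\Prob(D>0)\to0$. Lemma~\ref{lem:coupling} therefore gives $(Y-G_N)/b\to0$ in probability. This proves the Gaussian limits and tightness. For $K\ge27$, the variables $G_N/b$ are bounded in $L^2$, and their means $2\Re(A_2N^{\ii\omega})$ do not converge. So they have no limit law.

For the variance, integrate Eq.~\eqref{eq:two} against $2x\,dx$. Beyond $x_N=hN-\ln Z(N)$, the lower tail of $Y$ vanishes, and the upper tail of $Y$ and both tails of $G_N$ contribute $o(b^2)$ by the moment bounds. Thus
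\[
\E Y^2=(1+o(1))\Bigl(\E G_N^2+\int_b^{x_N}2x\,\Pi_N(x)\,dx\Bigr).
\]
For $K\ge3$ the integral is $O(b^2/R)$. For $K=2$ we have $\Pi_N(x)=2h^2N/x^2$, and the integral is asymptotic to $2h^2N\ln N$. Finally, $\E Y=\E G_N+o(b)$ by Theorem~\ref{thm:mean}, and $\Var G_N\asymp b^2$ by Lemma~\ref{lem:regular}(a). \qed

\paragraph{Corollary~\ref{cor:code}.}
At most $e^{rN}$ trees have $I_N\le rN$, so the maximum is at least $\Prob(I_N\le rN)$. In any set of at most $e^{rN}$ trees, those with $I_N>rN+\sqrt N$ have total probability at most $e^{-\sqrt N}$. So the maximum is at most $\Prob(I_N\le rN+\sqrt N)+e^{-\sqrt N}$. By Eq.~\eqref{eq:lower} and the continuity of $\Psi_K$, both bounds are asymptotic to $N^{1-K}\Psi_K(1-r/h)$. \qed

\end{document}
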